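# Worst-Case Optimal Distributed Control of Underlay D2D Networks with Independent Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Device-to-device (D2D) pairs that reuse a cellular band must share it efficiently while limiting their interference to the access point. Sarikaya, Inaltekin, Alpcan and Evans showed that a central scheduler attains utility $U^*-O(1/V)$ with backlog $O(V)$. For a distributed scheduler with $M$ contention mini-slots of relative length $\tau$, they obtained $\alpha U^*-O(1/V)$ with a coefficient $\alpha$ that contains an unevaluated loss.

We determine the best coefficient for $N$ mutually interfering pairs whose channels are independent across pairs and i.i.d. over time. If each pair signals at most once per slot, the best coefficient valid for all $N$ is exactly $(1-M\tau)p_M$, where $p_0=0$ and $p_M=e^{p_{M-1}-1}$. For a given $N\ge2$ and labeled pairs, the worst-case loss beyond the overhead $M\tau$ is $\Theta(\min\{1/M,N^2/M^2\})$. If pairs may signal repeatedly, this loss is $\Theta(2^{-M})$ in the worst case over $N$. Hence, when signaling time is not charged, the centralized guarantee needs only $\lceil\log_2V\rceil$ busy/idle mini-slots.

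Our algorithm keeps every backlog $O(V)$ at all times. It needs no channel statistics and no exchange of channel or queue values between pairs. Its utility and average interference guarantees are long-run averages, and its memory grows slowly with time.

## I. Introduction

In underlay D2D communication, nearby devices exchange data directly in a band that belongs to an access point (AP). Fading makes it valuable to serve, in each slot, a pair with a strong direct channel, a weak channel toward the AP and a long queue. These quantities are known only locally, and the time spent finding such a pair is lost for data. The design problem is to keep as much of the opportunistic gain as possible with a short contention phase.

This problem was formulated in [1] as a network utility maximization problem. Theorem 2 of [1] gives utility $U^*-O(1/V)$ and average backlog $O(V)$, using a scheduler that reads all queues and channel gains in every slot at no cost. Theorem 3 of [1] replaces that scheduler by $M$ mini-slots, over which each pair spreads its contention signal uniformly. The utility bound then becomes $\alpha U^*-O(1/V)$. The coefficient $\alpha$ involves a loss $\beta$, due to scheduling the wrong pair, which is not bounded analytically. Moreover, with $M$ fixed, the probability of a successful contention tends to zero as the number of contenders grows.

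We strengthen both guarantees with one algorithm. Throughout, at most one pair can be served per slot, the channels are independent across pairs and i.i.d. over time, and the rates have finite second moments. Unlike the analysis in [1], we allow different pairs to have different distributions, and nobody needs to know them. Our contributions are as follows.

**(a)** We give two mappings from weights to mini-slots. The first collects at least a fraction $p_M\ge1-2/(M+2)$ of the expected maximum weight, for any number of pairs. The second assumes that the pairs are labeled $1,\dots,N$ and know $N$. It is collision-free and collects at least a fraction $\cos^2\big(\pi/(2\lfloor M/N\rfloor+2)\big)$.

**(b)** We design a distributed flow control and scheduling algorithm that learns these mappings by carrier sensing. It meets both interference constraints, bounds every queue by $O(V)$ on every sample path, and attains long-run utility at least $\alpha U^*-O(1/V)$. Here $\alpha$ is $1-M\tau$ times the larger fraction in (a).

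**(c)** If a pair may signal in several mini-slots, $M$ can be replaced by $2^M-1$ in (a). When signaling is free, as in Theorem 2 of [1], the conclusion of that theorem therefore holds without a central scheduler, using $\lceil\log_2V\rceil$ mini-slots for every $N$.

**(d)** We prove worst-case converses for contention phases of fixed length. They hold even if every pair knows all distributions, all queues and the whole past. With one signal per pair, $p_M$ is the best fraction valid for all $N$. The optimal loss is $(2+o(1))/M$ for $1\ll M\ll N^2$, and it has order $N^2/M^2$ for $M\ge N^2\ge4$. With repeated signals, the order $2^{-M}$ is the best possible uniformly in $N$.

## II. Related Works

We review the work closest to ours in network control, distributed selection and optimal stopping.

The centralized algorithm in [1] is an instance of the drift-plus-penalty method [3]. The extended version [2] of [1] derives success probabilities for the contention phase and notes that the winner need not have the largest weight. Logarithmic backlogs are obtained in [4] and [5] with centralized control, bounded rates and further structural conditions. Section VI shows that they are impossible under a second moment assumption alone. We borrow from [5] the idea of letting virtual queues drive the decisions while the data sit in finite buffers.

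The random access algorithms in [6] and [7] are throughput optimal for static channels, and [6] uses update intervals of growing length, as we do. For fading channels, the authors of [8] prove throughput optimality with continuous backoff times and then consider discrete backoff. Our question is what can be guaranteed with a prescribed number of mini-slots.

The closest work on selection is by Shah, Mehta and Yim [9]. For i.i.d. metrics with a known distribution, they find the common timer mapping that maximizes the probability of selecting the best node. The sequence $p_M$ and the quantile levels of our first mapping are the large-population limit of their solution. We show that these levels guarantee the same fraction of the expected weight for arbitrary independent weights. We also show that no mapping, common or not, does better uniformly in $N$, while pair-dependent mappings improve the order of the loss once $M\gg N^2$.

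The average rate of timer selection is optimized in [10]. The splitting schemes in [11] and [12] use feedback and a contention phase of random length, so they lie outside our converses. For repeated signals we use the classical binary countdown [13], whose optimization for collision avoidance is studied in [14].

Thresholds at quantiles of the maximum come from prophet inequalities [15], [16]. For $M=N$, our second mapping is the median rule of Samuel-Cahn [15], with its ratio $1/2$. Lemma 2 extends that rule to several sweeps. Blumrosen, Nisan and Segal [17] show that auctions with $k$ bid levels and fixed priorities lose order $1/k^2$ in welfare for bounded values, and that this order is tight. Our estimate of the ordering loss in Appendix F follows their idea. The authors of [18] study descending thresholds for i.i.d. values with free tie-breaking. We do not use the ratio $1-e^{-k}$ stated there, which we could not reconcile with the lower bound in [17].

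## III. System Model, Contention Protocols and Network Stability

This section introduces the network, the two classes of contention protocols and the performance measures.

### A. System Model

There are $N$ pairs. In slot $t$, pair $i$ observes its channel state $(R_i(t),G_i(t))$. Here $R_i(t)\ge0$ is its rate over a full slot, and $G_i(t)\ge0$ is the interference that its transmission would cause at the AP, written $Pg_i(t)$ in [1]. The states are independent over $i$ and $t$. Their distribution may depend on $i$ but not on $t$, and $\mathbb E[R_i(t)^2]\le R_{\max}^2$.

A slot starts with $M\ge1$ mini-slots of relative length $\tau\ge0$. This leaves a fraction $c=1-M\tau>0$ for data. Let $\mathcal I_i(t)=1$ if pair $i$ is the only pair that transmits data, and $\mathcal I_i(t)=0$ otherwise. The queues start empty and obey

$$Q_i(t+1)=[Q_i(t)-S_i(t)]^++A_i(t),\qquad S_i(t)=c\,\mathcal I_i(t)R_i(t).\tag{1}$$

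The amount $A_i(t)\in[0,A_{\max}]$ is admitted from an infinite transport layer backlog. Each utility $U_i$ is concave, increasing and continuously differentiable on $[0,\infty)$, with $U_i(0)=0$.

### B. Contention Protocols

In each mini-slot a pair either signals or stays silent, and it learns whether some other pair signaled. This is the carrier and collision sensing assumed in [1].

**Definition 1.** In a *multi-signal* algorithm, the signals and the transmission decision of a pair in slot $t$ are functions of its own current channel state, of what it has sensed so far in the slot, and of side information $\Omega(t)$. The side information is independent of the channel states of slot $t$.

A *single-signal* algorithm is the special case in which each pair picks an index $m\in\{1,\dots,M+1\}$ and signals only in mini-slot $m$, provided that all earlier mini-slots were idle. Index $M+1$ means silence. A pair may transmit only if it is alone in the first busy mini-slot.

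The channel-aware schedulers of [1] are single-signal algorithms. In our converses, $\Omega(t)$ may contain the entire past of the network and all random seeds.

### C. Network Stability and Utility

Let $J(t)$ be the sum of $G_i(t)$ over the pairs that transmit data. As in [1], contention signals are not counted as interference. Fix finite limits $\gamma,\nu\ge0$.

**Definition 2.** An algorithm is *interference-aware* if $J(t)\le\nu$ in every slot and $\limsup_T\frac1T\sum_{t<T}\mathbb E[J(t)]\le\gamma$. It is *stable* if $\limsup_T\frac1T\sum_{t<T}\sum_i\mathbb E[Q_i(t)]<\infty$. Its utility is

$$\bar U=\liminf_{T\to\infty}\sum_iU_i\Big(\frac1T\sum_{t<T}\mathbb E[A_i(t)]\Big).$$

The stability region $\Lambda$ is defined by centralized stationary policies without overhead. Such a policy sees all current states and schedules at most one pair, never one with $G_i>\nu$. A vector $x\ge0$ belongs to $\Lambda$ if some such policy has $\mathbb E[\mathcal I_iR_i]\ge x_i$ for all $i$ and $\mathbb E[J]\le\gamma$.

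For $0<\alpha\le1$, put

$$U^*(\alpha)=\sup\Big\{\sum_iU_i(x_i):x\in\alpha\Lambda\cap[0,A_{\max}]^N\Big\},\qquad U^*=U^*(1).$$

Thus $U^*$ is the centralized optimum of [1], with the admission limit made explicit. Concavity and $U_i(0)=0$ give $U^*(\alpha)\ge\alpha U^*$.

## IV. Channel-Aware Mini-Slot Association

In this section we consider a single slot and assume that suitable thresholds are available. Section V explains how the pairs learn them.

### A. Priorities and Thresholds

Suppose that each contender holds a priority in $\{1,\dots,L\}$. The *winner* is the contender with the smallest priority, if it is unique. Otherwise there is no winner. A single-signal protocol implements this rule with $L=M$.

A multi-signal protocol implements it with $L=2^M-1$ by binary countdown. A contender with priority $n$ reads the $M$-bit word $2^M-n$ from its most significant bit. It signals on each one, and it withdraws if it senses a signal on a zero. The survivors are the holders of the largest word. Any pair that signals at the last one of this word shares its prefix, and hence holds the same word. A survivor is therefore the winner exactly when it senses no collision during its last signal.

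Priorities are assigned from independent scores $X_1,\dots,X_N\ge0$ with distribution functions $F_i$. Let $X^*=\max_iX_i$ and $F=\prod_iF_i$. We assume that $F$ is continuous on $[0,\infty)$, which allows an atom at zero. Given numbers $1=u_0>u_1>\dots>u_n>0$, set $a_0=\infty$ and

$$a_m=\min\{x\ge0:F(x)\ge u_m\},\qquad 1\le m\le n.\tag{2}$$

Then $F(a_m)=\max\{u_m,F(0)\}$, and $F(a_m)=u_m$ whenever $a_m>0$. Pair $i$ has *level* $m$ if $a_m<X_i\le a_{m-1}$. It does not contend if $X_i\le a_n$. Let $Y$ be the score of the winner, with $Y=0$ if there is none.

### B. Shared Mapping

Define $p_0=0$ and $p_{n+1}=e^{p_n-1}$. The numbers $d_n=1-p_n$ satisfy $1/d_{n+1}=\frac12+\frac12\coth(d_n/2)\ge\frac12+1/d_n$. Hence $p_n$ is increasing and

$$0<1-p_n\le\frac2{n+2}.\tag{3}$$

The inequality $z\le e^{z-1}$ also gives

$$(p_n+t)e^{-t}\le p_{n+1}\qquad\text{for all real }t.\tag{4}$$

The *shared mapping* uses $n=L$ and $u_m=p_Lp_{L-1}\cdots p_{L-m+1}$. The priority of a pair is its level.

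**Lemma 1.** Under the shared mapping, $\mathbb P(Y>x)\ge p_L\,\mathbb P(X^*>x)$ for all $x\ge0$.

*Proof:* See Appendix A. ∎

### C. Interleaved Mapping

When priorities are plentiful, it is better to avoid collisions altogether. Suppose that $K=\lfloor L/N\rfloor\ge1$, and let $\phi=\pi/(2K+2)$. The *interleaved mapping* uses $n=K$ and $u_m=\cos^2(m\phi)$. Pair $i$ at level $m$ takes priority $(m-1)N+i$.

**Lemma 2.** Under the interleaved mapping, $\mathbb P(Y>x)\ge\cos^2\!\phi\;\mathbb P(X^*>x)$ for all $x\ge0$.

*Proof:* See Appendix B. ∎

From now on we use the mapping with the larger guarantee. Integrating over $x$ gives

$$\mathbb E[Y]\ge\rho(N,L)\,\mathbb E[X^*],\qquad \rho(N,L)=\max\Big\{p_L,\ \cos^2\frac{\pi}{2\lfloor L/N\rfloor+2}\Big\}.\tag{5}$$

By (3) and $\lfloor L/N\rfloor+1\ge(L+1)/N$,

$$1-\rho(N,L)\le\min\Big\{\frac2{L+2},\ \frac{\pi^2N^2}{4(L+1)^2}\Big\}.\tag{6}$$

## V. Control of Underlay D2D Networks with Distributed Scheduling

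With max-weight scores, the thresholds (2) depend on the queues and channel distributions of all pairs. No pair knows these, and the queues change in every slot. We therefore run the max-weight recursion on virtual queues, at one step per frame, which leaves time to measure the thresholds. Data are carried by replaying the scheduling rules found so far at full speed, which keeps the real queues short.

### A. Queue Dynamics

Time is divided into frames $k=1,2,\dots$. Pair $i$ keeps a virtual queue $H_i(k)$, and the AP keeps an interference queue $Z(k)$. All of them start at zero. The AP announces $Z(k)$ once per frame, whereas the weights in [1] use its current value in every slot.

For a slot with states $(R_i,G_i)$, the weights and scores of frame $k$ are

$$W_i=[cH_i(k)R_i-Z(k)G_i]^+\,\mathbf 1\{G_i\le\nu\},\qquad X_i=(W_i+\xi_i)\,\mathbf 1\{W_i>0\}.\tag{7}$$

Each $\xi_i$ is a fresh private random variable, uniform on $[0,1]$.

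*Rule $k$* consists of the scores (7), the mapping of Section IV and the thresholds $\hat a_m(k)$ measured below. The winner transmits, padding its data if necessary.

One slot of frame $k$, the *update slot*, is run with rule $k$. Write $\tilde S_i(k)$ and $\tilde J(k)$ for the service and the interference in that slot. The virtual queues evolve as

$$H_i(k+1)=[H_i(k)-\tilde S_i(k)]^++\tilde A_i(k),\qquad Z(k+1)=[Z(k)-\gamma+\tilde J(k)]^+,\tag{8}$$

where $\tilde A_i(k)$ is the smallest maximizer of $VU_i(a)-H_i(k)a$ over $a\in[0,A_{\max}]$. This maximizer is zero if $H_i(k)>VU_i'(0)$. Consequently,

$$H_i(k)\le b_i-V,\qquad\text{where }b_i=(1+U_i'(0))V+A_{\max}.\tag{9}$$

### B. Dynamic Control

**Control Algorithm.** Frame $k$ has three phases. Data are admitted only in the third.

**(1) Probing.** For each $x$ in the grid $\{0,1/k,2/k,\dots,k\}$, the network spends $k$ slots without data transmission. In each of them, pair $i$ signals in the first mini-slot if $X_i>x$. Every pair records the fraction $\hat F(x)$ of these slots in which nobody signaled. It takes $\hat a_m(k)$ to be the smallest grid point with $\hat F(x)\ge u_m$, or $k$ if there is no such point.

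**(2) Update.** The update slot is run and (8) is applied. Pair $i$ stores $H_i(k)$, $Z(k)$, $\tilde A_i(k)$ and the thresholds.

**(3) Replay.** The network makes $k^3$ passes of $k$ slots each. At the start of a pass, pair $i$ sets a counter $C_i$ to $b_i+A_{\max}$. The $j$th slot of the pass proceeds as follows.

- *Flow control:* pair $i$ admits $A_i=\tilde A_i(j)$ if $C_i\le b_i$, and $A_i=0$ otherwise.
- *Scheduling:* rule $j$ is applied to the current channel states.
- *Counter:* $C_i$ is replaced by $[C_i-S_i]^++A_i$.

All pairs compute the same thresholds, and these are nonincreasing in $m$. The shared mapping requires neither labels nor knowledge of $N$. By time $t$, a pair has stored $O(t^{1/5})$ rules.

### C. Performance Analysis

Write $\rho=\rho(N,L)$. Let $\mathcal G_k$ be generated by the channel states and the variables $\xi_i$ of the probing and update slots before frame $k$. The first lemma shows that measured thresholds are asymptotically as good as exact ones.

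**Lemma 3.** For fixed $V$, there are deterministic numbers $\eta_k\to0$ such that, in the update slot of frame $k$,

$$\mathbb E\Big[\sum_i\mathcal I_iW_i\,\Big|\,\mathcal G_k\Big]\ge\rho\,\mathbb E\big[\max_iW_i\,\big|\,\mathcal G_k\big]-1-\eta_k.$$

*Proof:* See Appendix C. ∎

The second shows that a pass admits almost as much as the virtual system did, although it sees new channel states.

**Lemma 4.** In any pass of frame $k$, the expected total amount admitted by pair $i$ is at least

$$\sum_{j=1}^k\mathbb E[\tilde A_i(j)]-\frac{k(R_{\max}+A_{\max})^2}{V}-\frac{(b_i+A_{\max})^2}{2V}.$$

The expected total interference in the pass equals $\sum_{j\le k}\mathbb E[\tilde J(j)]$.

*Proof:* See Appendix D. ∎

**Theorem 1.** Consider any network of Section III. Let $L=M$ for the single-signal protocol and $L=2^M-1$ for the multi-signal protocol, and put

$$\alpha=(1-M\tau)\max\Big\{p_L,\ \cos^2\frac{\pi}{2\lfloor L/N\rfloor+2}\Big\}.$$

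For every $V>0$, the control algorithm is interference-aware and satisfies

$$\bar U\ \ge\ U^*(\alpha)-\frac BV\ \ge\ \alpha U^*-\frac BV,$$

$$Q_i(t)\le(1+U_i'(0))V+2A_{\max}\qquad\text{for all }i\text{ and }t,$$

where

$$B=1+\tfrac12\big[N(R_{\max}^2+A_{\max}^2)+\nu^2+\gamma^2\big]+(R_{\max}+A_{\max})^2\sum_iU_i'(0).$$

If the pairs have no labels or do not know $N$, the same holds with the shared mapping and $\alpha=(1-M\tau)p_L$.

*Proof:* See Appendix E. ∎

Theorem 2 of [1] charges nothing for collecting the network state, which corresponds to $\tau=0$. Under the same convention, a few busy/idle observations can replace its scheduler.

**Corollary 1.** Let $\tau=0$ and $V\ge2$. Use either the multi-signal protocol with $M=\lceil\log_2V\rceil$, or the single-signal protocol with labeled pairs that know $N$ and $M=\lceil\min\{V,N\sqrt V\}\rceil$. Then $\bar U\ge U^*-(B+3U^*)/V$, with the backlog bound of Theorem 1.

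*Proof:* In both cases, (6) gives $1-\rho\le3/V$. ∎

## VI. Performance Limits of Distributed Scheduling

We now ask whether another algorithm could have a larger coefficient. Let $\rho_{\rm s}(N,M)$ be the supremum of the numbers $\varrho$ such that every network of Section III with $N$ pairs admits a stable, interference-aware single-signal algorithm with

$$\bar U\ge(1-M\tau)\,\varrho\,U^*.$$

The algorithm may be tailored to the network. Define $\rho_{\rm m}(N,M)$ in the same way for multi-signal algorithms. The bounds below hold for every $\tau\in[0,1/M)$.

**Theorem 2.** Let $N\ge2$ and $M\ge1$.

(i) We have

$$p_M\le\rho_{\rm s}(N,M)\le\frac{p_M+4(\ln N)^2/N}{1-1/N}.$$

In particular, $\inf_N\rho_{\rm s}(N,M)=p_M$.

(ii) We have

$$\min\Big\{\frac1{17(M+1)},\frac{N(N-1)}{783(M+1)^2}\Big\}\le1-\rho_{\rm s}(N,M)\le\min\Big\{\frac2{M+2},\frac{\pi^2N^2}{4(M+1)^2}\Big\}.$$

(iii) If $M\to\infty$ and $M/N^2\to0$, then $M\,(1-\rho_{\rm s}(N,M))\to2$.

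(iv) We have

$$\frac{2^{-M}}{11}\le1-\inf_N\rho_{\rm m}(N,M)\le\frac2{2^M+1}.$$

*Proof:* See Appendix F. ∎

The networks used in the proof have identically distributed channels. By (i), heterogeneous and unknown statistics therefore cost nothing in the worst case over $N$. By (ii) and (iii), labels do not help to first order when $1\ll M\ll N^2$, but they improve on the order $1/M$ when $M\gg N^2$.

The mini-slot counts in Corollary 1 are also tight. Guaranteeing a relative loss of at most $1/V$ for all $N$ requires $M\ge\log_2V-4$. With single signals and a given $N\ge2$, it requires $M+1\ge\min\{V,N\sqrt V\}/40$.

Finally, even a central scheduler cannot improve the exponent of the term $B/V$ under our assumptions. Take $N=1$, $\tau=0$, $G_1=0$, $U_1(x)=x$ and $A_{\max}=2$. Let $\mathbb P(R_1>x)=x^{-2-\delta}$ for $x\ge1$, where $\delta>0$. The amount delivered in slot $t$ is at most $\min\{Q_1(t),R_1(t)\}$, and these two variables are independent. By Jensen's inequality, an average backlog of at most $q\ge1$ forces

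$$U^*-\bar U\ge\mathbb E\big[(R_1-q)^+\big]=\frac{q^{-1-\delta}}{1+\delta}.$$

## VII. Numerical Results

We evaluate the bounds at the values $M=200$ and $\tau=10^{-4}$ used in [1]. No simulation is involved.

Suppose that all $N$ pairs have positive weight. Under the uniform mapping of [1], the contention succeeds with probability

$$\frac NM\sum_{m=1}^M\Big(1-\frac mM\Big)^{N-1}\le\frac{N/M}{e^{(N-1)/M}-1}.$$

The table compares this with the success probability given by Lemma 1 at $x=0$.

| $N$ | 100 | 400 | 1000 |
|---|---|---|---|
| Uniform mapping, at most | 0.79 | 0.32 | 0.035 |
| Shared mapping, at least | 0.99 | 0.99 | 0.99 |

With the overhead included, Theorem 1 gives $\alpha>0.97$ for every $N$. The multi-signal protocol gives $\alpha>0.998$ with only $M=14$ mini-slots.

## VIII. Conclusion

We studied utility maximization in an underlay D2D network with independent fading and a contention phase of fixed length. We first bounded the weight collected by two mini-slot mappings. We then built a distributed algorithm that turns these bounds into utility guarantees, with bounded queues and unknown statistics. Its coefficient is the best one valid for all network sizes under single signaling. Its worst-case loss has the optimal order for each $N\ge2$ under single signaling, and uniformly in $N$ under repeated signaling.

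We did not optimize the convergence time or the memory. The sharp constant for $M\gg N^2$ and the case of spatially correlated channels are not settled here.

## Appendix A: Proof of Lemma 1

A pair at level $m$ wins exactly when all other scores are at most $a_m$. For $a_m\le y\le a_{m-1}$, independence gives

$$
\begin{aligned}
\mathbb P(y<Y\le a_{m-1})&=F(a_m)\sum_i\frac{F_i(a_{m-1})-F_i(y)}{F_i(a_m)}\\
&\ge u_m\sum_i\Big(\frac{F_i(a_{m-1})}{F_i(y)}-1\Big)\ \ge\ u_m\ln\frac{F(a_{m-1})}{F(y)}.
\end{aligned}\tag{10}
$$

All denominators are positive because $F(a_m)\ge u_m>0$.

Put $u_{L+1}=0$, so that $u_{l+1}=u_lp_{L-l}$ for $0\le l\le L$. For $1\le l\le L$ we have $\ln(u_{l-1}/u_l)=-\ln p_{L-l+1}=1-p_{L-l}$. Hence

$$\sum_{l=1}^mu_l\ln\frac{u_{l-1}}{u_l}=\sum_{l=1}^m(u_l-u_{l+1})=p_L-u_mp_{L-m}.\tag{11}$$

Fix $x\ge0$ and let $u=F(x)$. If $x<a_L$, then $F(a_l)=u_l$ for all $l$. Summing (10) over the levels and using (11) with $m=L$ gives $\mathbb P(Y>x)\ge p_L$.

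Otherwise $a_m\le x<a_{m-1}$ for some $m$, and $F(a_l)=u_l$ for all $l<m$. Apply (10) with $y=a_l$ to each level $l<m$, and with $y=x$ to level $m$. With $t=\ln(u/u_m)$, equations (11) and (4) yield

$$
\begin{aligned}
\mathbb P(Y>x)&\ge p_L-u_m(p_{L-m}+t)=p_L-u\,e^{-t}(p_{L-m}+t)\\
&\ge p_L-u\,p_{L-m+1}\ \ge\ p_L(1-u).\qquad∎
\end{aligned}
$$

## Appendix B: Proof of Lemma 2

Fix $x\ge0$ and let $u=F(x)$. Since $Y\le X^*$, it suffices to prove

$$\mathbb P(Y\le x<X^*)\le(1-u)\sin^2\phi.\tag{12}$$

Priorities are distinct, so there is a winner whenever somebody contends.

Suppose that $x<a_K$. The event in (12) then requires that nobody contends. Its probability is $u_K-u\le u_K(1-u)$, and $u_K=\sin^2\phi$.

Now suppose that $a_m\le x<a_{m-1}$. The event requires that $X^*\in(x,a_{m-1}]$ and that some other score lies in $(a_m,x]$. The first condition has probability $u_{m-1}-u$. Condition on the set $E$ of pairs whose scores exceed $x$, and on those scores. The remaining scores are independent and conditioned to be at most $x$. None of them exceeds $a_m$ with probability

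$$\prod_{i\notin E}\frac{F_i(a_m)}{F_i(x)}\ge\frac{F(a_m)}{F(x)}\ge\frac{u_m}u.$$

The left side of (12) is therefore at most $(u_{m-1}-u)(u-u_m)/u$.

Apply the identity $\cos^2a+\cos^2b-\sin^2(b-a)=2\cos a\cos b\cos(b-a)$ with $a=(m-1)\phi$ and $b=m\phi$. It gives

$$u(1-u)\sin^2\phi-(u_{m-1}-u)(u-u_m)=\big(u\cos\phi-\sqrt{u_{m-1}u_m}\big)^2\ge0,$$

which proves (12). ∎

## Appendix C: Proof of Lemma 3

Condition on $\mathcal G_k$. The score vectors in the probing and update slots of frame $k$ are then i.i.d., with independent components. Because of $\xi_i$, each score has density at most one on $(0,\infty)$. Hence $F$ is $N$-Lipschitz on $[0,\infty)$. By (9),

$$\mathbb E[(X^*)^2]\le\Gamma^2,\qquad\text{where }\Gamma^2=\sum_i(b_iR_{\max}+1)^2.$$

Call the probing phase *accurate* if $|\hat F-F|\le k^{-1/4}$ at all grid points. By Hoeffding's inequality, it fails to be accurate with probability at most $\zeta_k=2(k^2+1)e^{-2\sqrt k}$.

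Let $a_m$ be the exact thresholds (2), and write $\hat a_m=\hat a_m(k)$. We claim that an accurate phase gives

$$|F(\hat a_m)-F(a_m)|\le\delta_k:=k^{-1/4}+N/k+\Gamma^2/k^2.\tag{13}$$

Recall that $F(a_m)=\max\{u_m,F(0)\}$.

For the lower bound, we always have $F(\hat a_m)\ge F(0)$. If some grid point has $\hat F\ge u_m$, then $F(\hat a_m)\ge u_m-k^{-1/4}$. If none does, then $F(\hat a_m)=F(k)\ge1-\Gamma^2/k^2$.

For the upper bound, there is nothing to prove when $\hat a_m=0$. Otherwise the preceding grid point has $\hat F<u_m$, so $F(\hat a_m)\le u_m+k^{-1/4}+N/k$. This proves (13).

Let $k$ be large enough that $\delta_k\le u_n/2$, and fix an accurate phase. Let $y\le y'$ be the numbers $a_m$ and $\hat a_m$ in increasing order. The probability that some score of the update slot lies in $(y,y']$ is at most

$$\sum_i\big(F_i(y')-F_i(y)\big)\le\sum_i\ln\frac{F_i(y')}{F_i(y)}=\ln\frac{F(y')}{F(y)}\le\frac{2\delta_k}{u_n}.$$

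If this happens for no $m$, the exact and measured thresholds assign the same priorities.

Let $Y$ and $\hat Y$ be the winning scores under the exact and measured thresholds. Since $|Y-\hat Y|\le X^*$, the Cauchy–Schwarz inequality gives

$$\mathbb E|Y-\hat Y|\le\eta_k:=\Gamma\sqrt{\zeta_k+2n\delta_k/u_n}.$$

For the finitely many remaining $k$, take $\eta_k=\Gamma$. Finally, $\sum_i\mathcal I_iW_i\ge\hat Y-1$, and (5) gives $\mathbb E[Y]\ge\rho\,\mathbb E[X^*]\ge\rho\,\mathbb E[\max_iW_i]$. ∎

## Appendix D: Proof of Lemma 4

Fix a pass of frame $k$ and a pair $i$, and drop the index $i$. Let $C_j$ be the counter before the $j$th slot of the pass, and let $S_j$ be the service in that slot. The amount refused in that slot is $\ell_j=\tilde A(j)\mathbf 1\{C_j>b\}$.

Let $\mathcal H_j$ be generated by the channel states and private random variables of all pairs in the following slots:

- all probing and update slots that precede the update slot of frame $j$;
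- the first $j-1$ slots of the fixed pass.

Replay slots do not affect the virtual system, and $C_1=b+A_{\max}$ is deterministic. Therefore rule $j$, $H(j)$, $\tilde A(j)$, $C_j$ and $\ell_j$ are $\mathcal H_j$-measurable.

The update slot of frame $j$ and the $j$th slot of the pass both apply rule $j$. Their inputs have the same law and are independent of $\mathcal H_j$. Thus $\mathbb E[\tilde S(j)-S_j\mid\mathcal H_j]=0$. For the same reason, the two slots have equal expected interference, which proves the second claim.

Let $d_j=[C_j-H(j)]^+$ and $w_j=[d_j-S_j]^+$. By (8), the counter update and $H(j)\ge0$,

$$C_{j+1}-H(j+1)\le[C_j-S_j]^+-H(j)+\tilde S(j)-\ell_j\le w_j+\tilde S(j)-\ell_j.$$

We have $w_j^2\le(d_j-S_j)^2$ and $d_j-S_j\le w_j\le d_j$. Taking positive parts and squaring gives

$$d_{j+1}^2\le d_j^2+2d_j\big(\tilde S(j)-S_j\big)-2d_j\ell_j+(S_j+\ell_j)^2+\tilde S(j)^2.$$

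The second term on the right has mean zero. If $\ell_j>0$, then $C_j>b$, so $d_j\ge V$ by (9). The last two terms have total mean at most $2(R_{\max}+A_{\max})^2$. Taking expectations and summing over $j$, we obtain

$$2V\sum_{j=1}^k\mathbb E[\ell_j]\le(b+A_{\max})^2+2k(R_{\max}+A_{\max})^2.$$

The amount admitted in slot $j$ is $\tilde A(j)-\ell_j$, so the first claim follows. ∎

## Appendix E: Proof of Theorem 1

*Backlog and peak interference.* The counter $C_i$ never exceeds $b_i+A_{\max}$. Within a pass, $Q_i$ and $C_i$ follow the same monotone recursion with the same inputs. Outside the passes, $Q_i$ does not increase. By induction, $Q_i\le C_i$ throughout every pass, and $Q_i(t)\le b_i+A_{\max}$ for all $t$. At most one pair transmits in a slot, and it has $W_i>0$. Hence $J(t)\le\nu$.

*The virtual system.* Let

$$\Phi(k)=\tfrac12\Big(Z(k)^2+\sum_iH_i(k)^2\Big),\qquad B_0=\tfrac12\big[N(R_{\max}^2+A_{\max}^2)+\nu^2+\gamma^2\big].$$

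Only a pair with positive weight can win. In the update slot we therefore have $\sum_iH_i(k)\tilde S_i(k)-Z(k)\tilde J(k)=\sum_i\mathcal I_iW_i$. Squaring (8) shows that the drift $\Delta(k)=\mathbb E[\Phi(k+1)-\Phi(k)\mid\mathcal G_k]$ satisfies

$$\Delta(k)\le B_0+\sum_iH_i(k)\tilde A_i(k)-\gamma Z(k)-\mathbb E\Big[\sum_i\mathcal I_iW_i\,\Big|\,\mathcal G_k\Big].\tag{14}$$

Fix $x\in\Lambda$ with $\alpha x\in[0,A_{\max}]^N$. Comparison with a stationary policy that supports $x$ gives

$$\mathbb E\big[\max_iW_i\mid\mathcal G_k\big]\ge c\sum_iH_i(k)x_i-\gamma Z(k).$$

The choice of $\tilde A_i(k)$ gives

$$H_i(k)\tilde A_i(k)-VU_i(\tilde A_i(k))\le\alpha H_i(k)x_i-VU_i(\alpha x_i).$$

Insert these two inequalities and Lemma 3 into (14). The terms in $H_i(k)$ cancel because $\alpha=c\rho$. The remaining term $-(1-\rho)\gamma Z(k)$ is nonpositive. Optimizing over $x$, we get

$$\Delta(k)-V\sum_iU_i(\tilde A_i(k))\le B_0+1+\eta_k-VU^*(\alpha).\tag{15}$$

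Take expectations in (15) and sum over the first $k$ frames. Since $\Phi(1)=0$ and $\Phi\ge0$, Jensen's inequality yields, as $k\to\infty$,

$$\sum_iU_i\Big(\frac1k\sum_{j\le k}\mathbb E[\tilde A_i(j)]\Big)\ge U^*(\alpha)-\frac{B_0+1}V-o(1).\tag{16}$$

The utilities are bounded on $[0,A_{\max}]$, so the same sum gives $\mathbb E[\Phi(k+1)]=O(k)$. Hence $\mathbb E[Z(k+1)]=O(\sqrt k)$. By (8),

$$\frac1k\sum_{j\le k}\mathbb E[\tilde J(j)]\le\gamma+\frac{\mathbb E[Z(k+1)]}k=\gamma+o(1).\tag{17}$$

*The real system.* Each $U_i$ is increasing and $U_i'(0)$-Lipschitz. By Lemma 4 and (16), the vector of expected admissions per slot in a pass of frame $k$ has utility at least $U^*(\alpha)-B/V-o(1)$. By Lemma 4 and (17), the expected interference per slot in that pass is at most $\gamma+o(1)$.

Frame $k$ has $k^4$ replay slots and $k^3+k+1$ other slots. For any fixed $k_0$, the complete passes of frames $k\ge k_0$ therefore fill a fraction of the first $T$ slots that tends to one. In all other slots, admissions are nonnegative and the interference is at most $\nu$. The utilities are concave and nonnegative. Letting $T\to\infty$ and then $k_0\to\infty$ proves both the utility bound and the average interference constraint.

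With the shared mapping, the same argument applies with $\rho=p_L$. ∎

## Appendix F: Proof of Theorem 2

Taking $V$ large in Theorem 1 gives $\rho_{\rm s}(N,M)\ge\rho(N,M)$ and $\rho_{\rm m}(N,M)\ge\rho(N,2^M-1)$. Together with (6), this proves the achievability half of every part. We now prove the converses.

**Reduction to one slot.** Fix $\lambda>0$ with $r=\lambda/N\le1/2$, and fix $\varepsilon\in[0,1]$. Let $G_i=0$, $U_i(x)=x$ and $A_{\max}=2$. In each slot, pair $i$ is ON with probability $r$. It then has rate $R_i=1+\varepsilon T_i$, with $T_i$ uniform on $[0,1]$. Otherwise it is OFF and has rate zero. For this network, $U^*=\mathbb E[R^*]$, where $R^*=\max_iR_i$.

Given $\Omega(t)$, an algorithm applies a deterministic protocol to the states of slot $t$. For such a protocol, let $Y=\sum_i\mathcal I_iR_i$ and $D=\mathbb E[R^*-Y]$.

By (1), $\sum_{t<T}A_i(t)\le Q_i(T)+\sum_{t<T}S_i(t)$. Stability implies $\liminf_T\sum_i\mathbb E[Q_i(T)]/T=0$. Hence $\bar U\le c\sup\mathbb E[Y]$, and

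$$1-\rho_{\rm s}(N,M)\ge\frac{\inf D}{\mathbb E[R^*]}.\tag{18}$$

Here the supremum and infimum range over deterministic single-signal protocols. The same statement holds for $\rho_{\rm m}$ with multi-signal protocols.

**Three estimates for single-signal protocols.** Let $\varepsilon>0$. We may assume that OFF pairs are silent and that a winner always transmits, since neither change decreases $Y$. Let $q_{im}$ be the probability that pair $i$ picks index $m\in\{1,\dots,M+1\}$, given that it is ON. Put

$$\chi=\sum_{i,m}q_{im}^2\le N,\qquad\kappa=r^2(1-r)^{N-2}.$$

Thus $\kappa$ is the probability that two specified pairs are the only ON pairs. Let $f$ be the probability that some pair is ON but there is no winner.

*1) Loss due to collisions.* If exactly two pairs are ON and they pick the same index, there is no winner. Since $\sum_{i,m}q_{im}=N$, the Cauchy–Schwarz inequality gives

$$f\ge\frac\kappa2\Big(\sum_m\Big(\sum_iq_{im}\Big)^2-\chi\Big)\ge\frac\kappa2\Big(\frac{N^2}{M+1}-\chi\Big).\tag{19}$$

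*2) Loss due to wrong ordering.* Let $T^*$ be the largest $T_i$ among the ON pairs, and let $T_{\rm w}$ be that of the winner. Each is zero if no such pair exists. Then $T^*\ge T_{\rm w}$ and $D=f+\varepsilon\,\mathbb E[T^*-T_{\rm w}]$.

Suppose that only $i$ and $j$ are ON. Let $E\subseteq[0,1]$ be the set of values of $T_i$ for which pair $i$ picks $m$. Its measure is $q=q_{im}$. Fix $T_j=y\in E$, and let $v$ be the measure of $E\cap[0,y]$.

The outcome of the contention is the same for all $T_i=x\in E$. If $i$ wins, then $T^*-T_{\rm w}=(y-x)^+$, whose integral over $x\in E$ is at least $v^2/2$. Otherwise $T^*-T_{\rm w}\ge(x-y)^+$, whose integral is at least $(q-v)^2/2$.

The map $y\mapsto v$ carries Lebesgue measure on $E$ to Lebesgue measure on $[0,q]$. The square $E\times E$ therefore contributes at least

$$\int_0^q\tfrac12\min\{v,q-v\}^2\,dv=\frac{q^3}{24}.$$

These squares are disjoint for different $m$. Sum over $m$, average with the bound obtained by exchanging $i$ and $j$, and sum over all sets $\{i,j\}$. This gives

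$$\mathbb E[T^*-T_{\rm w}]\ge\frac{\kappa(N-1)}{48}\sum_{i,m}q_{im}^3.$$

By the Cauchy–Schwarz inequality, $\chi^2\le N\sum_{i,m}q_{im}^3$. Hence

$$D\ge f+\frac{\varepsilon\kappa(N-1)}{48N}\,\chi^2.\tag{20}$$

*3) Probability of success.* For $1\le m\le M+1$, define

$$h_{im}=\frac{rq_{im}}{1-r\sum_{l<m}q_{il}},\qquad\mu_m=-\sum_i\ln(1-h_{im}),\qquad s_m=\sum_{l\le m}\mu_l,$$

with $s_0=0$. Because $r\le1/2$, we have $h_{im}<1$ and $h_{im}\le2rq_{im}$. Also $e^{-s_{M+1}}=(1-r)^N$, so $\lambda\le s_{M+1}\le2\lambda$.

Let $m\le M$. The first $m-1$ mini-slots are idle with probability $e^{-s_{m-1}}$. Given this event, the pairs signal in mini-slot $m$ independently, with probabilities $h_{im}$. For $0\le h<1$,

$$h=(1-h)h+h^2\le-(1-h)\ln(1-h)+h^2.$$

Exactly one pair therefore signals with conditional probability at most $\mu_me^{-\mu_m}+\sum_ih_{im}^2$. Summing over $m$,

$$\mathbb P(\text{there is a winner})\le\sum_{m=1}^M\mu_me^{-s_m}+4r^2\chi.\tag{21}$$

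**Part (i).** Let $v_{M+1}=0$ and $v_m=e^{-\mu_m}(\mu_m+v_{m+1})$. The sum in (21) equals $v_1$. Backward induction with (4) gives $v_m\le p_{M-m+1}$, so $v_1\le p_M$.

Take $\lambda=\ln N$, for which $r\le1/e$. Then

$$\mathbb E[Y]\le(1+\varepsilon)\Big(p_M+\frac{4(\ln N)^2}N\Big),\qquad\mathbb E[R^*]\ge1-\frac1N.$$

Apply (18) and let $\varepsilon\downarrow0$.

**Part (ii).** Take $\lambda=\varepsilon=1$. Then $\kappa\ge1/(eN^2)$ and $\mathbb E[R^*]\le\sum_i\mathbb E[R_i]=3/2$.

If $\chi\le N^2/(2(M+1))$, then (19) gives $D\ge f\ge1/(4e(M+1))$. Otherwise (20) gives $D\ge N(N-1)/(192e(M+1)^2)$. The claim follows from (18), since $6e<17$ and $288e<783$.

**Part (iii).** Fix $\lambda>0$, $\delta>0$ and $\varepsilon\in(0,1]$. Along the given sequence $N\to\infty$, so eventually $r\le1/2$.

Let $\psi(x)=1-(1+x)e^{-x}$. Some pair is ON with probability $\sum_{m\le M+1}e^{-s_{m-1}}(1-e^{-\mu_m})$. Subtracting (21) gives

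$$f\ge\Psi-4r^2\chi,\qquad\text{where }\Psi=\sum_{m=1}^{M+1}e^{-s_{m-1}}\psi(\mu_m).$$

On $[0,\infty)$, the function $\psi$ is increasing and $\psi(x)\ge e^{-x}x^2/2\ge2e^{-x}(1-e^{-x/2})^2$. If all $\mu_m\le\delta$, the Cauchy–Schwarz inequality yields

$$\Psi\ge2e^{-\delta}\sum_{m=1}^{M+1}\big(e^{-s_{m-1}/2}-e^{-s_m/2}\big)^2\ge\frac{2e^{-\delta}(1-e^{-\lambda/2})^2}{M+1}.\tag{22}$$

If some $\mu_m>\delta$, then $\Psi\ge e^{-2\lambda}\psi(\delta)$. For large $M$, the final bound in (22) thus holds for every protocol.

Put $z=r^2\chi$ and $\theta=\varepsilon e^{-2\lambda}/(96\lambda^2)$. Since $\kappa\ge r^2e^{-2\lambda}$, the last term in (20) is at least $\theta N^2z^2$. Moreover, $\theta N^2z^2-4z\ge-4/(\theta N^2)$. Therefore

$$D\ge\frac{2e^{-\delta}(1-e^{-\lambda/2})^2}{M+1}-\frac4{\theta N^2}.$$

Using (18), $\mathbb E[R^*]\le1+\varepsilon$ and $M/N^2\to0$, we obtain

$$\liminf M\big(1-\rho_{\rm s}(N,M)\big)\ge\frac{2e^{-\delta}(1-e^{-\lambda/2})^2}{1+\varepsilon}.$$

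Now let $\delta,\varepsilon\downarrow0$ and $\lambda\to\infty$.

**Part (iv).** We adapt the standard symmetry argument for contention resolution, allowing OFF pairs to help with the signaling. Take $\lambda=1$ and $\varepsilon=0$, so that $\mathbb E[R^*]\le1$.

A *strategy* maps the bits sensed so far in the slot to the next signal and, at the end, to the transmission decision. The number $n_M$ of strategies is finite and depends only on $M$. A deterministic protocol gives each pair an ON strategy and an OFF strategy. By induction over the mini-slots, pairs that use the same strategy in a run sense the same bits and act identically.

Call a pair *common* if its OFF strategy is the OFF strategy of at least four pairs. The number $N'$ of common pairs is at least $N-3n_M$.

For a strategy $\sigma$, consider the run in which all $N$ pairs use their OFF strategies and two extra pairs both use $\sigma$. The *signature* of $\sigma$ consists of the $M$ signals and the transmission decision of the extra pairs. There are at most $2^{M+1}$ signatures. The OFF pairs react only to signals, so strategies with the same signature produce the same run.

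Let $i$ and $j$ be common pairs whose ON strategies have the same signature. Give these two strategies to the two extra pairs. By induction over the mini-slots, the run is unchanged.

Next, delete the OFF copies of $i$ and $j$. For each deleted copy, at least two pairs with the same OFF strategy remain, so no remaining pair senses any difference. The resulting run is the actual run in which only $i$ and $j$ are ON. In it, either both transmit or neither does. Hence $Y=0$ while $R^*=1$.

By the Cauchy–Schwarz inequality, there are at least $\frac12\big(N'^2\,2^{-M-1}-N'\big)$ such sets $\{i,j\}$. Each is the ON set with probability $\kappa\ge1/(eN^2)$. Thus

$$\liminf_{N\to\infty}\ \inf D\ge\frac{2^{-M}}{4e}>\frac{2^{-M}}{11},$$

and the multi-signal version of (18) completes the proof. ∎
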